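# LOWER BOUNDS ON MATRIX ACCESSES FOR SPARSE SADDLE POINT SYSTEMS WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a sparse constraint matrix with $m$ rows must be read, in the worst case, to solve a saddle point system with $o(m\log m)$ bits of memory. The algorithm may read exact entries in any adaptive order and perform unlimited computation. Fix a large bound $\kappa$ on the condition number of the Schur complement and a relative error $\epsilon\le 1/16$, and let $m\to\infty$. Then $\Omega(m\sqrt\kappa\log(1/\epsilon))$ reads are necessary, even if each constraint has two nonzeros and all work with the dense (1,1) block is free. Chebyshev iteration on the normal equations attains this bound. As an application of the technique, we obtain an unconditional time lower bound for fully sparse systems under the same memory restriction. For small fixed $\epsilon$, systems with five nonzeros per row and condition number at most 3 require time $\Omega(m\log(1/\epsilon)/\log\log(1/\epsilon))$ on a random access machine with read-only input.

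**Key words.** saddle point systems, preconditioners, Schur complement, sparse matrices, time–space lower bounds

**AMS subject classifications.** 65F08, 65F10, 65F50, 68Q17

## 1. Introduction.

Let

$$H=\begin{bmatrix}E^{-1}&A^T\\ A&0\end{bmatrix}\tag{1.1}$$

be a saddle point matrix in which $E$ is symmetric positive definite and $A$ has $m$ linearly independent rows. Block elimination leads to the normal equations, whose matrix is the dual Schur complement $M=AEA^T$. If $M$ has condition number $\kappa$, Chebyshev iteration reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps. Each step uses every row of $A$.

Greif and Overton [10] considered problems in which the rows of $A$ are the expensive resource. They studied the preconditioner

$$K=\begin{bmatrix}E^{-1}+A^TVA&0\\0&W\end{bmatrix},\tag{1.2}$$

with $V$ diagonal and of low rank, so that inner iterations touch only some of the rows. They showed how omitting rows moves the eigenvalues of $K^{-1}H$. They left open how the total cost compares with that of the normal equations, and how the parameters should be chosen to reduce it.

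Behind this lies a question that does not refer to any preconditioner. Suppose that a solver has room for many vectors but not for a copy of the sparse matrix $A$. How many times must it read $A$? The solver may choose entries by their values, follow the graph of the matrix, and build whatever auxiliary structure fits in its memory.

We answer this question, up to a constant factor, for memory $o(m\log m)$ bits. This allows $o(\log m)$ vectors in fixed precision. It cannot be relaxed by much, since $O(m\log m)$ bits hold the entire matrix. We prove two results, each for fixed parameters and $m\to\infty$.

- For large $\kappa$ and $\epsilon\le1/16$, the worst case requires $\Omega(m\sqrt\kappa\log(1/\epsilon))$ reads of $A$ (Theorem 3.4). Here $A$ has two nonzeros per row, while $E$ is dense and free to use.
- For small $\epsilon$, well conditioned systems that are sparse throughout require $\Omega(m\log(1/\epsilon)/\log\log(1/\epsilon))$ reads (Theorem 4.1). This is a bound on running time, and it is within the factor $\log\log(1/\epsilon)$ of Richardson iteration.

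Reads made while setting up a preconditioner are counted.

The optimality of Krylov methods is known when the matrix is available only through matrix-vector products; see [13, 5] and the recent sharp results [8, 16]. These results do not cover methods that inspect entries. Bounds for sparse products in external memory [4] restrict the algorithm to semiring operations. Memory lower bounds for dense linear systems are known for a single pass over the equations [7] and for a stream of fresh random equations [17, 15]. Sharan, Sidford, and Valiant [17] asked whether limited memory has any provable cost when the equations can instead be reread at will. Our results exhibit such a cost for sparse equations. The classical time–space tradeoffs for matrix problems [1] count outputs, and give nothing once the answer fits in memory.

Several ideas in the proofs are borrowed. Cutting a computation into segments, and classifying inputs by the segments that read them, comes from branching program lower bounds [2, 3]. The hard instances are linear versions of pointer chasing [14]. Lemmas 2.1 and 2.2 are increment arguments in the style of [12, 18]. The main additional difficulty is that an adaptive algorithm can transmit information by choosing *not* to read an entry. These choices carry as many bits as the solution itself, so a union bound over them is useless.

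In Section 2, we define the model and describe what can pass through a single matrix entry. In Section 3, we use this description to prove the bound for saddle point systems. In Section 4, we apply it to fully sparse systems.

We write $|v|$ for the Euclidean norm, $\#I$ for cardinality, and $v[I]$ for $v$ with the entries outside $I$ set to zero. For random vectors in $\mathbb R^m$ we put
$$\langle u,v\rangle=m^{-1}\mathbb E\,u^Tv,\qquad \|u\|^2=\langle u,u\rangle .$$
"With high probability" means with probability tending to 1 as $m\to\infty$.

## 2. Algorithms with random access and limited memory.

Our matrices depend on a uniformly random permutation $\pi$ of $\{1,\dots,m\}$, with permutation matrix $\Pi e_l=e_{\pi(l)}$. All other data, including the right-hand side and the algorithm's random seed, are denoted by $\mathcal D$. They are independent of $\pi$ and always available without charge.

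A *probe* asks for a value of $\pi$ or $\pi^{-1}$. If it reveals the pair $(l,\pi(l))$, we say that it *reads* $l$. Between probes the algorithm is in one of $2^S$ states. The next probe, the next state, and the final output are arbitrary measurable functions of $\mathcal D$, the step number, the current state, and the current answer. We assume at most $Tm$ probes, with $T$ fixed and $S=o(m\log m)$.

Fix $\gamma>0$ and cut the computation into a fixed number $r$ of *segments*, each with at most $\gamma m$ probes. Let $R_s$ be the set of indices read in segment $s$, and let $\sigma_s$ be the state at its end. The *history* $h_t=(R_s,\sigma_s)_{s\le t}$ has at most $2^{r(m+S)}$ values. Given $\mathcal D$, the event that it takes a specified value has the form

$$C_1\cap\dots\cap C_t,\qquad C_s\text{ depending only on }\pi|_{R_s}.\tag{2.1}$$

Indeed, $C_s$ says that segment $s$, started in $\sigma_{s-1}$, reads exactly $R_s$ and ends in $\sigma_s$.

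The *type* of $l$ at time $t$ is $\tau_t(l)=\{s\le t:l\in R_s\}$. When $t$ is understood, $J_\tau$ denotes the set of indices of type $\tau$. Define

$$N_\tau=\bigcup_{s\in\tau}R_s,\qquad \mathcal K_\tau=\sigma\big(\mathcal D,\ h_{\max\tau},\ \pi|_{N_\tau}\big),\qquad \mathcal K_\emptyset=\sigma(\mathcal D).$$

We also use *side information*: a function $\zeta$ of $(\mathcal D,\pi)$ whose number of values $\#\zeta$ is $e^{o(m)}$. Let $\mathcal F_l^t$ be generated by the events $\{\tau_t(l)=\tau\}\cap G$ with $G\in\mathcal K_\tau\vee\sigma(\zeta)$. These $\sigma$-algebras increase with $t$.

A random vector $z$ is *$t$-local* if each $z_l$ is $\mathcal F_l^t$-measurable. The orthogonal projection onto the $t$-local vectors is
$$(\mathbb E_tx)_l=\mathbb E[x_l\mid\mathcal F_l^t].$$
The definition gives the following property.

**(U)** If $t'<t$ and $z$ is $t$-local, there is a $t'$-local vector that agrees with $z$ at every index not read in segments $t'+1,\dots,t$.

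We first choose $\zeta$ so that further side information is of no use.

**LEMMA 2.1.** *Fix a finite family of random vectors $x$ with $\|x\|=O(1)$. Along a subsequence of values of $m$, one can choose $\zeta$ so that adjoining any further side information changes every $\mathbb E_tx$ by $o(1)$ in norm. Consequently, for every uniformly bounded $t$-local vector $z$,*

$$\mathbb E\,|z^T(x-\mathbb E_tx)|=o(m).\tag{2.2}$$

*Proof.* Let $\Phi(\zeta)=\sum_{t,x}\|\mathbb E_tx\|^2$. Let $\phi_m(k)$ be its supremum over all $\zeta$ with at most $e^{m/k}$ values. Pass to a subsequence on which $\phi_m(k)\to\phi(k)$ for every $k$. The numbers $\phi(k)$ decrease to a limit $\phi_\infty$.

Letting $k$ grow slowly with $m$, we obtain side information with $\Phi(\zeta)\to\phi_\infty$. For any further side information $\zeta'$ we have $\limsup\Phi(\zeta,\zeta')\le\phi(k)$ for every $k$. The first assertion follows from Pythagoras' theorem. For (2.2), take $\zeta'$ to be the sign of $z^T(x-\mathbb E_tx)$. ∎

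The next lemma says that a permutation about which little is known looks uniform within the cells of a coarse partition.

**LEMMA 2.2.** *Let $\pi$ be uniform on a set containing at least a fraction $e^{-D}$ of the bijections $B\to B'$. Let $\xi>0$ and let $q\ge2$ be an integer. There is a partition of $B$ into at most $q^{D/\xi}$ cells, with averaging matrix $P$, that has the following property. For every $v\in[-q,q]^B$ with at most $q$ distinct entries, and every finite set $\mathcal L$ of unit vectors in $\mathbb R^{B'}$,*

$$\mathbb E\max_{u\in\mathcal L}\big(u^T\Pi(I-P)v\big)^2\le Cq^2\big(\xi+\log(2\#\mathcal L)\big),\tag{2.3}$$

*where $C$ is an absolute constant.*

*Proof.* For a partition $\mathcal C$, let $\pi\mathcal C$ be the list of images of its cells. Let $\phi(\mathcal C)$ be the relative entropy of the law of $\pi\mathcal C$ with respect to its law under a uniform bijection. Then $0\le\phi\le D$.

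Start with the trivial partition. As long as refinement by some coloring with $q$ colors increases $\phi$ by more than $\xi$, make the first such refinement in a fixed enumeration. This stops within $D/\xi$ steps, at a partition $\mathcal C$.

Let $\mathcal C'$ refine $\mathcal C$ by the values of $v$. The vector $\Pi(I-P)v$ is a function of $\pi\mathcal C'$. Let $\tilde\pi$ be obtained from $\pi$ by a uniform shuffle within each cell of $\mathcal C$. By the chain rule, the relative entropy of $\pi\mathcal C'$ with respect to $\tilde\pi\mathcal C'$ is $\phi(\mathcal C')-\phi(\mathcal C)\le\xi$.

Given $\pi\mathcal C$, the variable $X_u=u^T\tilde\Pi(I-P)v$ has mean zero. Expose the values $\tilde\pi^{-1}(i)$ in order of decreasing $|u_i|$. A transposition coupling bounds the martingale increments by $4q|u_i|$. Azuma's inequality therefore gives $\mathbb E\exp(X_u^2/(Cq^2))\le2$.

Now apply the entropy inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\,\|\,\tilde\nu)+\log\mathbb E_{\tilde\nu}e^f$ to $f=\max_uX_u^2/(Cq^2)$. ∎

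To deal with adaptivity we apply this lemma to small random sets of indices. Put $D=r(m+S)\log2+\log m$, which is $o(m\log m)$. After fixing $\zeta$, let $q\to\infty$ so slowly that

$$q^4\big(D/\log m+\log\#\zeta+\sqrt m\big)=o(m).\tag{2.4}$$

Give each index one of $q$ colors, uniformly and independently of everything else. For a color class $Q$, call $B=J_\tau\cap Q$ a *block* of type $\tau$, and set
$$\mathcal G_B=\sigma(\mathcal D,\text{colors},h_t,\pi|_{B^c}).$$

We need two definitions.

- A function $x$ of $(\mathcal D,\pi)$ is *stable* if $\max_l\mathbb Ex_l^4=O(1)$ and there are vectors $x^Q$, determined by $\mathcal D$, $Q$, and $\pi|_{Q^c}$, with $\sum_Q\|(x-x^Q)[Q]\|^2=o(1)$.
- A vector $u$ with $\|u\|=O(1)$ is *blind to $\tau$* if, for each block $B$ of type $\tau$, there is a $\mathcal G_B$-measurable list of at most $2\#\zeta$ vectors containing a vector $u^B$, such that $\sum_B\|(u-u^B)[\pi(B)]\|^2=o(1)$.

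The basic source of blind vectors is the following observation. If $\tau'\cap\tau=\emptyset$, then $N_{\tau'}$ does not meet $J_\tau$. Hence, for $t$-local $z$, the vector $z[J_{\tau'}]$ belongs to a $\mathcal G_B$-measurable list indexed by the values of $\zeta$.

**THEOREM 2.3.** *Fix $t$. There is a random matrix $P$, which averages over the cells of a partition refining the blocks, such that the following hold for every stable $x$ in the family of Lemma 2.1.*

(a) *If $u$ is blind to $\tau$, then $\mathbb E\,\big|u^T\Pi\,((I-P)x)[J_\tau]\big|=o(m)$.*

(b) $\|P(x-\mathbb E_tx)\|=o(1)$.

*For $t=0$ the cells are the color classes.*

*Proof.* Fix a block $B$ of type $\tau$. For a specified history and coloring, $B$ is a fixed set. Given $\pi|_{B^c}$ alone, $\pi|_B$ is a uniform bijection onto the unused values. By (2.1), conditioning on the history adds only the constraints $C_s$ with $s\in\tau$. Thus, given $\mathcal G_B$, the map $\pi|_B$ is uniform on a set $\mathcal E_B$ of bijections.

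The probability that a specified history occurs and $\mathcal E_B$ has density below $e^{-D}$ is at most $e^{-D}$. Summing over histories, low density has probability at most $1/m$. In that case, and when $\tau=\emptyset$, use the trivial partition of $B$. Otherwise use Lemma 2.2 with $\xi=2D\log q/\log m$.

Each block then has at most $\sqrt m$ cells. Its partition is $\mathcal G_B$-measurable. It is also determined by $\mathcal K_\tau$ and $B$, since for $\tau\ne\emptyset$ these determine $\mathcal E_B$.

Let a bar denote clipping at $\pm q^{1/3}$ followed by rounding to a multiple of $q^{-1/3}$. For large $q$ this leaves at most $q$ values. The fourth moment bound gives $\|x-\bar x\|=o(1)$.

*(a)* In each block replace $u$ by $u^B$ and $x$ by $\overline{x^Q}$. By the Cauchy–Schwarz inequality this costs $o(m)$. Blocks of low density also contribute $o(m)$, since with high probability there are none.

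In the other blocks apply (2.3) conditionally on $\mathcal G_B$, using the normalized restrictions of the list to $\pi(B)$. When $\tau=\emptyset$, the lemma applies with the trivial partition. Summing over the $q$ blocks gives the bound
$$O(\sqrt m)\,\big(q^3(\xi+\log(4\#\zeta))\big)^{1/2},$$
which is $o(m)$ by (2.4).

*(b)* Fix $\tau$ and $Q$, and put
$$\mathcal A=\mathcal K_\tau\vee\sigma(\zeta,Q,B),\qquad \mathcal A_l=\mathcal A\vee\sigma(\bar x_{l'}:l'\in Q,\ l'<l).$$
The variables $d_l=1_B(l)(\bar x_l-\mathbb E[\bar x_l\mid\mathcal A_l])$ are martingale differences, so they are orthogonal given $\mathcal A$. The restriction of $P$ to $B$ is $\mathcal A$-measurable and has trace at most $\sqrt m$. Hence $\mathbb E|Pd|^2\le4q^2\sqrt m$. The sum of these bounds over all blocks is $o(m)$.

It remains to compare $\mathbb E[x_l\mid\mathcal A_l]$ with $(\mathbb E_tx)_l$ for $l\in B$. For a fixed set $Q'$, let $\varepsilon_l(Q')$ be the mean square change in $(\mathbb E_tx)_l$ caused by adjoining
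$$\zeta_{Q'}=\big(1_{J_\tau}(l'),\bar x_{l'}\big)_{l'\in Q'}$$
to $\zeta$. This quantity increases with $Q'$.

If $\#Q'\le2m/q$, then $\zeta_{Q'}$ has $e^{o(m)}$ values. Lemma 2.1 gives $\sum_l\varepsilon_l(Q')=o(m)$. This holds uniformly over such $Q'$, because the lemma applies to a maximizing sequence. Therefore $\mathbb E\sum_l\varepsilon_l(Q)=o(m)$.

For fixed $Q\ni l$, the $\sigma$-algebra $\mathcal A_l$ contains $\mathcal K_\tau\vee\sigma(\zeta,1_{J_\tau}(l))$. It is contained in the enlargement of this $\sigma$-algebra by $\zeta_{Q\setminus\{l\}}$. Since $Q\setminus\{l\}$ is independent of the event $l\in Q$,

$$\mathbb E\sum_{l\in B}\big(\mathbb E[x_l\mid\mathcal A_l]-(\mathbb E_tx)_l\big)^2
\le\frac1q\sum_l\mathbb E\,\varepsilon_l(Q\setminus\{l\})
\le\frac1q\,\mathbb E\sum_l\varepsilon_l(Q)=\frac{o(m)}q .$$

Sum over the $q$ colors and the boundedly many types. Replacing $x$ by $\bar x$ costs $o(1)$ in norm, by Jensen's inequality. This proves (b). ∎

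Thus an observer that is blind to the relevant types cannot tell $\Pi x$ from $\Pi P\,\mathbb E_tx$. What passes through the entry $l$ depends on what was known when it was last read, and on the fact that it has not been read since.

## 3. A lower bound for saddle point systems.

Let $F$ be a Haar distributed orthogonal matrix of order $m$, and let $g$ be an independent standard Gaussian vector. Both belong to $\mathcal D$. For $a=(\kappa-1)/(\kappa+1)$, consider

$$H\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}0\\g\end{bmatrix},\qquad
A=\frac1{\sqrt2}\,[\,I\ \ \Pi\,],\qquad
E=\begin{bmatrix}I&-aF^T\\-aF&I\end{bmatrix}.\tag{3.1}$$

One probe reveals any row or column of $A$. With $U=\Pi F$ we have
$$M=I-\tfrac a2(U+U^T),\qquad y=-M^{-1}g.$$
Both $E$ and $M$ have condition number at most $\kappa$.

We will follow what the algorithm knows about the vectors
$$x_j=(F\Pi)^jFg,\qquad j\ge0 .$$
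Each is a standard Gaussian vector, and $\Pi x_j=U^{j+1}g$.

**LEMMA 3.1.** *Let $Y$ be Haar distributed, and fix $i\ge1$ and $\eta>0$. There is $\gamma>0$ such that, with high probability, every submatrix of $Y^i$ with at most $\gamma m$ rows and columns has spectral norm at most $\eta$. Moreover, $g^TU^ig/m\to0$ in probability, and each $x_j$ is stable.*

*Proof.* On either component of the orthogonal group, a function that is $i$-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cms^2/i^2}$, where $c>0$ is absolute [11, Chapter 5]. Apply this to $u^TY^iv$, for unit vectors $u,v$.

The mean on each component is $o(1)$. Indeed, conjugation invariance makes the mean of $Y^i$ scalar, and $\mathbb E(\operatorname{tr}Y^i)^2=O(1)$ [9]. The assertion about $g$ follows. For submatrices, take a union bound over supports and nets, which together have $e^{O(\gamma\log(1/\gamma))m}$ elements.

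For stability, take $Y=F\Pi$, and define $x_0^Q=x_0$ and $x_j^Q=Y\,x_{j-1}^Q[Q^c]$. These vectors do not use $\pi|_Q$, and
$$x_j-x_j^Q=\sum_{i=1}^jY^i\,x_{j-i}^Q[Q].$$
Let $\omega\le1$ be the largest norm of a principal submatrix of $Y,\dots,Y^j$ indexed by a color class. Then $\omega\to0$ in probability. Induction gives
$$|(x_j-x_j^Q)[Q]|\le2^j\omega\sum_{i<j}|x_i[Q]|.$$
The sum of squares over $Q$ is at most $4^jj^2\omega^2|g|^2$, whose mean is $o(m)$. ∎

The next lemma relates consecutive vectors $x_j$. We assume that the finitely many $x_j$ in use belong to the family of Lemma 2.1.

**LEMMA 3.2.** *Given $\eta>0$ and $T$, the segment length $\gamma$ can be chosen so that, for $j\ge1$ and every $t$-local $z$ with $\max_l\mathbb Ez_l^4\le48$,*

$$\big|\langle z,\ x_j-F\Pi P\,\mathbb E_tx_{j-1}\rangle\big|\le\eta+o(1).$$

*Proof.* Put $e=x_{j-1}-P\mathbb E_tx_{j-1}$. We must bound $\langle z,F\Pi e\rangle$.

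At most $Tm/k_0$ indices have a type with more than $k_0$ elements. Since $P$ preserves types, the fourth moment bounds show that the parts of $z$ and $e$ on these indices have norm $O((T/k_0)^{1/4})$. Choose $k_0$ so that deleting these parts costs at most $\eta/2$.

Expand what remains as
$$\sum_{\tau',\tau}\langle z[J_{\tau'}],F\Pi\,e[J_\tau]\rangle .$$
If $\tau'\cap\tau=\emptyset$, then $F^Tz[J_{\tau'}]$ is blind to $\tau$. The corresponding term is $o(1)$ by Theorem 2.3.

By inclusion–exclusion, the other terms sum to
$$\sum_{\Sigma\ne\emptyset}(-1)^{\#\Sigma+1}\langle z[R_\Sigma],F\Pi\,e[R_\Sigma]\rangle,\qquad R_\Sigma=\bigcap_{s\in\Sigma}R_s .$$
Each $R_\Sigma$ has at most $\gamma m$ elements, and each remaining index belongs to fewer than $2^{k_0}$ of these sets. Before taking expectations, the sum is therefore at most $2^{k_0}\omega|z||e|/m$ in modulus. Here $\omega\le1$ is the largest norm of a submatrix of $F$ with at most $\gamma m$ rows and columns. By Lemma 3.1, a small enough $\gamma$ makes the expectation at most $\eta/2+o(1)$. ∎

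We can now show that knowledge of the powers of $U$ advances at a bounded speed.

**LEMMA 3.3.** *There is an absolute constant $c_0>0$ with the following property. Put $w=\lceil T/c_0\rceil+1$. Let $u$ be the output of the algorithm multiplied by the indicator of any event, and suppose that $\|u\|\le1$. Then, for each fixed $j\ge0$,*

$$\limsup_{m\to\infty}|\langle u,U^{j+1}g\rangle|\le13^w\,2^{-j}.$$

*Proof.* Choose $c_0$ so that, with high probability, all submatrices of $F$ with at most $513c_0m$ rows and columns have norm at most $1/16$. Divide the computation into $w$ *windows* of at most $c_0m$ probes. Subdivide the windows into segments as in Lemma 3.2. Let $t_k$ be the last segment of window $k$, with $t_0=0$.

Pass to a subsequence attaining the upper limit. Apply Lemma 2.1 to $x_0,\dots,x_j$ and to the indicator vectors of the sets read in the windows. Define
$$\delta_i(k)=\|\mathbb E_{t_k}x_i\|.$$

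We have $\delta_0(k)=1$. For $i\ge1$, put $z=\mathbb E_0x_i$. The vector $F^Tz$ is blind, so Theorem 2.3(a) gives
$$\|z\|^2=\langle F^Tz,\Pi Px_{i-1}\rangle+o(1).$$
At time 0 the matrix $P$ averages over color classes, so $\|Px_{i-1}\|^2\le q/m$. Hence $\delta_i(0)=o(1)$.

Now fix a window, and write $t'=t_{k-1}$ and $t=t_k$. Let $Z_l$ indicate that $l$ is read in this window, and let $p=\mathbb E_{t'}Z$. Define
$$X=\{l:Z_l=1\text{ or }p_l>1/256\},\qquad \Delta_i=\mathbb E_tx_i-\mathbb E_{t'}x_i .$$
Apply (2.2) at time $t'$ to $Z$ and the indicator of $\{l:p_l>1/256\}$. Since $\sum_lZ_l\le c_0m$, we obtain $\#X\le513c_0m$ with high probability.

We next bound what is learned outside $X$. Fix $l$, and write $\Delta$ for the $l$th entry of $\Delta_i$. By (U), on the event $Z_l=0$ it equals an $\mathcal F_l^{t'}$-measurable variable $\varphi$. Since $\mathbb E[\Delta\mid\mathcal F_l^{t'}]=0$,
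$$(1-p_l)\varphi=-\mathbb E[Z_l\Delta\mid\mathcal F_l^{t'}].$$
The Cauchy–Schwarz inequality gives $(1-p_l)^2\varphi^2\le p_l\,\mathbb E[Z_l\Delta^2\mid\mathcal F_l^{t'}]$. Equivalently,
$$\mathbb E[(1-Z_l)\Delta^2\mid\mathcal F_l^{t'}]\le p_l\,\mathbb E[\Delta^2\mid\mathcal F_l^{t'}].$$
Summing over the indices with $p_l\le1/256$, we find

$$\|\Delta_i[X^c]\|\le\tfrac1{16}\|\Delta_i\|,\qquad\text{and hence}\qquad\|\Delta_i\|\le2\|\Delta_i[X]\|.\tag{3.3}$$

For $i\ge1$, let $z=\Delta_i[X]$. This vector is $t$-local, and its entries have fourth moments at most 48. By Lemma 3.2,
$$\|z\|^2=\langle z,x_i\rangle-\langle z,\mathbb E_{t'}x_i\rangle
\le\langle z,F\Pi P\,\mathbb E_tx_{i-1}\rangle+\|z\|\,\delta_i(k-1)+\eta+o(1).$$
Split
$$\mathbb E_tx_{i-1}=\mathbb E_{t'}x_{i-1}+\Delta_{i-1}[X^c]+\Delta_{i-1}[X].$$
The first part contributes at most $\|z\|\delta_{i-1}(k-1)$. By (3.3), the second contributes at most $\|z\|\|\Delta_{i-1}\|/16$.

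For the third part, $P$ is doubly stochastic and hence is a convex combination of permutation matrices. Each of these maps $\Delta_{i-1}[X]$ to a vector of the same length with at most $\#X$ nonzeros. Since $z$ is supported on $X$, the choice of $c_0$ bounds this contribution by $\|z\|\|\Delta_{i-1}\|/16+o(1)$. The exceptional events are negligible because fourth moments are bounded.

Solving for $\|z\|$ and using (3.3), we obtain

$$\|\Delta_i\|\le2\delta_i(k-1)+2\delta_{i-1}(k-1)+\tfrac14\|\Delta_{i-1}\|+2\sqrt\eta+o(1).\tag{3.4}$$

Also $\Delta_0=0$ and $\delta_i(k)\le\delta_i(k-1)+\|\Delta_i\|$.

Apart from the additive errors, a bound $\delta_i(k-1)\le b\,2^{-i}$ for all $i$ gives $\|\Delta_i\|\le12b\,2^{-i}$, by induction on $i$ in (3.4). Induction on $k$ therefore yields
$$\delta_j(w)\le13^w2^{-j}+C_w\sqrt\eta+o(1),$$
where $C_w$ depends only on $w$.

At the final time, $u$ is blind to every type: its list consists of zero and the output. Theorem 2.3 gives $|\langle u,\Pi x_j\rangle|\le\delta_j(w)+o(1)$. Since $\eta$ was arbitrary, the proof is complete. ∎

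We are ready for the main result.

**THEOREM 3.4.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following holds. Fix $\kappa\ge\kappa_0$ and $0<\epsilon\le1/16$. Consider algorithms for (3.1) that use $o(m\log m)$ bits of memory and at most*

$$c\,m\sqrt\kappa\,\log(1/\epsilon)$$

*probes. For all sufficiently large $m$, the probability that their output satisfies $|\hat y-y|\le\epsilon|y|$ is less than $1/2$.*

*Conversely, for fixed $\kappa$ and $\epsilon$, this accuracy is attained with high probability using $O(m\sqrt\kappa\log(1/\epsilon))$ probes and $O(m)$ bits.*

*Proof.* Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and assume $\kappa\ge49$, so that $\rho\ge3/4$. Since
$$M=(I-\rho U)(I-\rho U^T)/(1+\rho^2),$$
the vector $y$ is a known multiple of
$$v=\sum_{j\in\mathbb Z}\rho^{|j|}U^jg .$$
Let $\hat v$ be the correspondingly rescaled output. Suppose that the algorithm makes $Tm$ probes and succeeds with probability at least $1/2$ for infinitely many $m$.

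Put
$$L=\left\lfloor\frac{\log(1/(4\epsilon))}{\log(1/\rho)}\right\rfloor,\qquad z=\sum_{j=L}^{L'}\rho^{j-L}U^jg .$$
By Lemma 3.1, the following limits hold in probability:
$$\frac{|v|^2}m\to\nu^2=\frac{1+\rho^2}{1-\rho^2},\qquad \frac{|z|^2}m\to b=\sum_{i=0}^{L'-L}\rho^{2i},\qquad \frac{v^Tz}m\to\rho^Lb .$$
Choose the fixed integer $L'$ so that $b\ge\nu^2/4$.

There is an event of probability at least $1/2-o(1)$ on which $|\hat v|\le2\nu\sqrt m$ and
$$\hat v^Tz/m\ge\rho^Lb-\epsilon\nu\sqrt b-o(1)\ge\rho^Lb/2-o(1).$$
The last step uses $\rho^L\ge4\epsilon$. Applying Lemma 3.3 to each term of $z$ gives
$$\rho^Lb/4\le8\nu\,13^w2^{-L}.$$
Hence $(3/2)^L\le(2\rho)^L\le128\cdot13^w$.

Since $L\ge\frac16\sqrt\kappa\log(1/\epsilon)-1$, we conclude that $T\ge c'\sqrt\kappa\log(1/\epsilon)-C'$, with absolute positive constants. For $c=c'/3$ and $\kappa_0$ large enough, this contradicts $T\le c\sqrt\kappa\log(1/\epsilon)$.

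For the converse, $k$ Chebyshev steps give relative error at most $2\rho^k$, and each step needs $m$ probes. With high probability, all vectors involved have length $O(\sqrt m)$. Rounding their entries to a sufficiently fine fixed grid changes the result by at most $\epsilon|y|/2$. There are only $e^{O(m)}$ grid vectors of this length, so $O(m)$ bits suffice. ∎

Any inner–outer iteration based on (1.2) that respects the memory bound is an algorithm in our model. This remains true if $V$, $W$, and the inner tolerances change adaptively. Thus, on (3.1), omitting rows cannot improve on the normal equations by more than a constant factor in the number of rows used.

The same matrices occur in semidefinite programming. Let $a_k^T$ be the rows of $A$, and take
$$X=\operatorname{diag}(1,E),\qquad Z=X^{-1},\qquad A_k=\frac1{\sqrt2}\begin{bmatrix}0&a_k^T\\a_k&0\end{bmatrix}.$$
Then $(X,0,Z)$ lies on the central path of the program with cost matrix $Z$ and constraints $\operatorname{tr}A_kX=0$. Its Schur complement, with entries $\operatorname{tr}A_kXA_lZ^{-1}$, is exactly $M$. Each constraint matrix has four nonzeros.

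## 4. Application to fully sparse systems.

In Theorem 3.4 the work with $E$ is not counted. We now use Theorem 2.3 to bound the running time for a system that is sparse throughout.

Let $m$ be divisible by 4, and group the indices into consecutive *quartets*. Let $F$ be block diagonal, each block being an orthogonal Hadamard matrix of order 4 with entries $\pm1/2$. With $U=\Pi F$ and $g$ standard Gaussian, consider

$$(I-\tfrac12U)\,v=g.\tag{4.1}$$

The matrix has condition number at most 3 and at most five nonzeros in each row and column. Any row or column is determined by at most four probes. The system can also be put in the form (1.1), with $E=I$ and $A=[\,I-\frac12U\ \ 0\,]$.

Call $h$ a *child* of $l$ if $\pi(h)$ lies in the quartet of $l$. Every index has four children and four parents. Let $G$ be the doubly stochastic matrix with $G_{lh}=1/4$ when $h$ is a child of $l$. We use two standard facts about the configuration model.

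First, the normalized biadjacency matrix of a random 4-regular bipartite multigraph has second singular value at most an absolute constant $\lambda<1$, with high probability; see [6] for the sharp value. If $\bar P$ averages over quartets, then $G^\ell=(\bar P\Pi\bar P)^{\ell-1}\Pi$. Therefore, with high probability,

$$G^\ell-\mathbf 1\mathbf 1^T/m\quad\text{has spectral norm at most }\lambda^{\ell-1}.\tag{4.2}$$

Second, regard each index $h$ as an edge joining the quartets of $h$ and $\pi(h)$. The expected number of cycles of any fixed length is bounded. Hence, for any fixed radius, all but $o(m)$ edges in expectation have a neighborhood of that radius that is a tree.

**THEOREM 4.1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Fix $0<\epsilon\le\epsilon_0$. Consider algorithms for (4.1) that use $o(m\log m)$ bits of memory and at most*

$$c\,m\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$

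*probes. For all sufficiently large $m$, the probability that their output satisfies $|\hat v-v|\le\epsilon|v|$ is less than $1/2$.*

*Proof.* Suppose that $Tm$ probes, with $T\ge1$, give success probability at least $1/2$ for infinitely many $m$. We will turn the output into guesses made at earlier and earlier times, until we have good guesses before any probe has been made.

Use $w=\lceil2T\rceil+1$ windows of at most $m/2$ probes, ending at segments $t_1,\dots,t_w$, with $t_0=0$. Take $\gamma=1/(1000T)$. Choose an integer $\ell=O(\log(T+2))$ so that

$$64\lambda^{2(\ell-1)}+8T(\gamma+\lambda^{\ell-1})\le1/20.\tag{4.3}$$

Define
$$x^{(d)}=F\sum_{j=0}^d2^{-j}U^jg,\qquad\text{so that}\qquad x^{(d)}=Fg+\tfrac12F\Pi x^{(d-1)} .$$
Fix an integer $d_0\ge(w+1)\ell+\log_2(1/\epsilon)$.

A *bin* is an interval $[a\epsilon,(a+1)\epsilon)$, $a\in\mathbb Z$, that meets $[-25,25]$. Let $\chi^{d,a}_l$ indicate that $x_l^{(d)}$ lies in bin $a$. These vectors are stable. Indeed, $\chi_l^{d,a}$ uses $\pi$ at boundedly many indices. Unless $l$ is near a short cycle, they differ from $l$, and they all avoid the color of $l$ with probability $1-O(1/q)$. Apply Lemma 2.1 to these vectors for $d\le d_0$.

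A *guess of size $\Lambda$* is a union of at most $\Lambda$ bins. It is *correct* if it contains the number being guessed. Let $\Omega$ be the event that the algorithm succeeds and $|g|\le1.01\sqrt m$. All counts below hold on $\Omega$, apart from an event of probability $o(1)$.

Since $|x^{(d)}|\le2|g|$, fewer than $m/100$ entries of $x^{(d)}$ lie outside the bins. Moreover, $|F\hat v-x^{(d_0)}|\le3\epsilon|g|$. The output therefore supplies guesses of size 22 for the entries of $x^{(d_0)}$, of which at least $m/4$ are correct.

*Step 1: more correct guesses.* Suppose that at time $t$ we have guesses of size $\Lambda$ for the entries of $x^{(d)}$, with at least $m/4$ correct. Assume that they are either $t$-local or determined by $(\mathcal D,h_t)$.

Along each of the $4^\ell$ paths from an ancestor $l$ down to $h$, the recurrence gives
$$x_l^{(d)}=\pm4^{-\ell}x_h^{(d-\ell)}+\text{remainder}.$$
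Suppose that the neighborhood of $h$ of radius $2d_0$ is a tree. Then the ancestor, the sign, and the remainder can be computed from $g$, the row index $i=\pi(h)$, and values of $\pi$ at nearby indices other than $h$. A guess for $x_l^{(d)}$ thus gives a guess of size $2\cdot4^\ell\Lambda$ for $x_h^{(d-\ell)}$.

Assign to row $i$ the union of these guesses over all ancestors whose type is disjoint from that of $h$. If the neighborhood is not a tree, assign the empty guess. The size is at most $\Lambda'=2\cdot16^\ell\Lambda$. Let $u_i^a$ indicate that bin $a$ belongs to the guess at row $i$.

The vector $u^a$ is blind to every type $\tau$. To see this, fix a block $B=J_\tau\cap Q$. Repeat the construction on the rows $\pi(B)$ using only $\pi|_{Q^c}$, and return the empty guess if a required value is missing. The ancestors' guesses that are used have types disjoint from $\tau$, so they are $\mathcal G_B$-measurable for each value of $\zeta$. The two constructions agree unless the neighborhood of $h$ contains a cycle or another index of its color. This affects $o(m)$ indices in expectation.

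We now count correct guesses. By (4.2) and Chebyshev's inequality, for all but $64\lambda^{2(\ell-1)}m$ indices $h$, at least $1/8$ of the ancestors have correct guesses. The fraction of ancestors whose type meets that of $h$, summed over $h$, is at most
$$\sum_s1_{R_s}^TG^\ell1_{R_s}\le T(\gamma+\lambda^{\ell-1})m .$$
This fraction is therefore below $1/8$ for all but $8T(\gamma+\lambda^{\ell-1})m$ indices. By (4.3),

$$\sum_a(u^a)^T\Pi\chi^{d-\ell,a}\ge0.9m.\tag{4.4}$$

*Step 2: an earlier time.* Let $t=t_k$ with $k\ge1$. By Theorem 2.3, we may replace $\chi^{d-\ell,a}$ in (4.4) by $P\,\mathbb E_t\chi^{d-\ell,a}$, at a cost of $o(m)$.

For each $l$, form a new guess from the $\Lambda'$ bins of largest conditional probability $(\mathbb E_t\chi^{d-\ell,a})_l$. Since $P$ is doubly stochastic, the conditional probabilities of these guesses sum to at least $0.9m-o(m)$. The guesses are $t$-local, so (2.2) shows that at least $3m/4$ are correct.

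At most $m/2$ indices are read in window $k$. By (U), we obtain $t_{k-1}$-local guesses of size $\Lambda'$, of which at least $m/4$ are correct. Step 1 applies again.

*Step 3: time zero.* After $w+1$ applications of Step 1, we have (4.4) at time 0, with
$$\Lambda'=22\,(2\cdot16^\ell)^{w+1}.$$
Given $\pi$, each entry of $x^{(d)}$ is Gaussian with standard deviation at least $1/3$. This follows from
$$\sum_{j\le d}2^{-j}U^j=(I-U/2)^{-1}\big(I-(U/2)^{d+1}\big).$$
Each bin therefore has conditional probability at most $2\epsilon$. Each entry is also independent of all but boundedly many others.

At time 0 the matrix $P$ averages over color classes. For each of the indicator vectors $\chi$, it follows that $\|P(\chi-\mathbb E[\chi\mid\pi])\|^2=O(q/m)$. Theorem 2.3(a) now bounds the left side of (4.4) by $2\epsilon\Lambda'm+o(m)$.

Thus $0.9\le2\epsilon\Lambda'$, and so $\log(1/\epsilon)=O(T\log(T+2))$ with an absolute constant. This proves the theorem. ∎

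**REMARK 4.2.** The theorem bounds the time on a random access machine with read-only input and $o(m\log m)$ bits of workspace. Store the matrix with five slots per row, and also by columns if desired, with one index or value per word. Each input word is then determined by at most four probes.

The right-hand side may be clipped and rounded to a number of bits depending only on $\epsilon$. So may a write-only output array, which can then be included in the state. These changes multiply $\epsilon$ by a constant and add $O(m)$ bits of memory. For comparison, the iteration $v\leftarrow g+\frac12Uv$ takes time $O(m\log(1/\epsilon))$ and, for fixed $\epsilon$, uses $O(m)$ bits.

## 5. Conclusions and future work.

For fixed conditioning and accuracy, and with memory asymptotically smaller than the sparse constraint matrix, no method reads that matrix fewer times than polynomial iteration on the normal equations in the worst case, apart from a constant factor. This includes methods that select rows or individual entries adaptively. Larger gains from preconditioners such as (1.2) must therefore come from structure in the problem, from more storage, or from reuse over many right-hand sides.

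Three questions remain. First, our bounds take $m\to\infty$ with the other parameters fixed, and we give no explicit threshold for $m$. Secondly, the factor $\sqrt\kappa$ is proved with a dense (1,1) block. For fully sparse systems we obtain only the dependence on $\epsilon$, up to a factor $\log\log(1/\epsilon)$. Finally, the cost of setting up a preconditioner is included in our counts. We do not know whether the bounds survive if a preconditioner of $o(m\log m)$ bits may be computed from the whole matrix free of charge before the right-hand side is known.
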